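# Hannan Consistency Without Realized Payoffs: The Price of an Inexact Clock

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study strategies that, like fictitious play, ignore the player's realized payoffs. Her next mixed action depends only on the differences between the average payoffs of her $m$ actions and on the current reading of a clock. With an exact clock, average regret of order $t^{-1/2}$ is attainable. We show that if each reading may be wrong by a factor of up to $\exp(\delta)$, then the optimal rate, in the limsup sense, is

$$\frac{(1-1/m)\,\delta}{\ln t\cdot\ln\ln t\cdot\ln\ln\ln t\cdots}.$$

We also find the optimal rate and constant for clock errors of order $t^\beta$ with $1/2<\beta<1$, and for a player who has no clock but knows the horizon. These results concern Borel rules and the worst case over payoffs in $[0,1]$ and over clock errors. Finally, in any finite game where the player has no dominant action, no function of the opponents' empirical distribution alone is Hannan-consistent, however irregular it may be.

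*Keywords:* adaptive strategies, fictitious play, Hannan consistency, lower bounds, regret.

*Journal of Economic Literature Classification:* C72, C73, D83.

## 1. Introduction

A player faces the same decision in every period. Her *regret* for an action is the amount by which its average payoff, against the past play of the others, exceeds the average payoff she has received. Her strategy is *Hannan-consistent* if all regrets become non-positive in the limit, almost surely and whatever the others do (Hannan [1957]).

Hart and Mas-Colell [2001] obtain a large class of such strategies, including the regret-matching of Hart and Mas-Colell [2000]. These strategies are stationary, so they need no clock, but they use the player's realized payoff. Corollary 4.2 of the 2001 paper shows that no member of the class can do without it. The authors point to two alternatives. One may accept a small permanent regret, as in the smooth fictitious play of Fudenberg and Levine [1995]. Or one may let the smoothing vanish with time. The latter gives consistency (Benaïm and Faure [2013]), and even the optimal rate $t^{-1/2}$ (Cesa-Bianchi and Lugosi [2006]).

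This paper determines how far that corollary extends. How much must a player know about time if she disregards her realized payoffs?

The smoothing parameter needs to be right only up to a constant factor, so one might expect a rough clock to be as good as an exact one. Our main result shows otherwise. Suppose that the player acts on the current reading only, and that readings are subject to worst-case errors of one percent. Consistency is still possible, but the best guarantee over payoffs in $[0,1]$ falls from $t^{-1/2}$ to the reciprocal of the product of all the iterated logarithms of $t$. We find the exact constant and a strategy that attains it. We do the same for errors of order $t^\beta$, where $1/2<\beta<1$.

We then remove the clock. Consistency becomes impossible in every finite game without a dominant action, with no assumption of continuity, integrability or better reply. If the horizon $T$ is known, the best worst-case average regret of a Borel rule is of order $\sqrt{\ln T/T}$. Here smooth fictitious play, with a suitable smoothing, is optimal down to the constant.

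Upper bounds for smooth fictitious play of the kind we use are standard; see Kwon and Mertikopoulos [2017]. The closest lower bounds known to us are those of Even-Dar *et al.* [2008], for rules based on cumulative payoff differences, and of Gravin, Peres and Sivan [2017], for multiplicative weights. We borrow from them the device of moving a payoff difference back and forth. The use of closed loops to obtain a potential appears in Gofer and Mansour [2016]. Mixtures over learning rates are also familiar (Koolen and van Erven [2015]), and the density that arises here is an improper relative of the universal prior of Rissanen [1983].

Section 2 treats the inexact clock, and Section 3 the stationary case. Section 4 contains extensions, including a sharp bound on how nearly stationary a strategy can be when its clock is exact.

## 2. The Clock Problem

### 2.1. Model and Main Theorem

The player has $m\ge2$ actions, and $\Delta$ is her set of mixed actions. We write $e_k$ for the unit vectors, $\mathbf 1:=(1,\dots,1)$, and $\max x:=\max_k x_k$. The notation $x\equiv x'$ means that $x-x'$ is a multiple of $\mathbf 1$.

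Let $v_t\in[0,1]^m$ list the payoffs of her actions against the opponents' choice in period $t$, and put $y_t:=(1/t)\sum_{s\le t}v_s$. If $\overline U_t$ is her realized average payoff, then her regret vector is $D_t=y_t-\overline U_t\mathbf 1$.

A *rule* is a Borel mapping $f:\mathbb R^m\times[1,\infty)\to\Delta$ that satisfies:

**(I)** $f(x,\tau)=f(x',\tau)$ whenever $x\equiv x'$.

This is the invariance condition (4.1) of Hart and Mas-Colell [2001], imposed here on all of $\mathbb R^m$. After $t$ periods the clock shows $\tau_t\ge1$, and the player uses the mixed action

$$\sigma_{t+1}=f(D_t,\tau_t)=f(y_t,\tau_t),$$

where $D_0=y_0=0$ and $\tau_0=1$. She has no other memory.

Fix $\delta>0$ and $1/2<\beta\le1$, and put $\theta(t):=\int_1^t s^{-\beta}ds$. Readings are *admissible* if:

**(C)** $|\theta(\tau_t)-\theta(t)|\le\delta$ for all $t\ge1$.

For $\beta=1$ this says that $|\ln(\tau_t/t)|\le\delta$. For $\beta<1$ it allows errors $|\tau_t-t|$ of up to $(\delta+o(1))t^\beta$.

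The *total regret* after $T$ periods is

$$r_T:=\max\Big(\sum_{t\le T}v_t\Big)-\sum_{t\le T}\sigma_t\cdot v_t .$$

For fixed sequences of payoffs and readings it equals $T\,E[\max D_T]$. Let $R_T(f)$ be its supremum over all payoff vectors in $[0,1]^m$ and all admissible readings. Any finite sequence of payoff vectors can occur in a finite game, so this is a worst case over finite games. If $R_T(f)=o(T)$, then $f$ is Hannan-consistent in all these games, by the strong law for bounded martingale differences.

Define $L(t):=1$ for $1\le t\le\exp(1)$, and $L(t):=\ln t\cdot L(\ln t)$ for larger $t$. Thus

$$L(t)=\ln t\cdot\ln\ln t\cdot\ln\ln\ln t\cdots,$$

where only factors greater than $1$ are included. Put

$$\ell(t):=\begin{cases}L(t),&\text{if }\beta=1;\\[2pt] \ln\!\big(\tfrac{\beta}{1-\beta}\big)\,\ln t,&\text{if }\beta<1.\end{cases}$$

**Theorem 2.1.** *For every $m\ge2$, $\delta>0$ and $1/2<\beta\le1$,*

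$$\min_f\ \limsup_{T\to\infty}\ \frac{\ell(T)}{T^\beta}\,R_T(f)=\Big(1-\frac1m\Big)\frac\delta\beta ,$$

*where the minimum is over all rules.*

**Remarks.**

1. The lower bound requires no continuity of $f$ and no potential. The payoffs and readings used in its proof do not react to the player's actions.

2. The optimal rule constructed below is logit fictitious play with a random precision. It does not depend on $\delta$.

3. Here is why $L$ appears when $\beta=1$. Let one action have an average advantage of $1/x$. At time $x$ this amounts to one period's payoff, and a good rule must nearly ignore it. At time $\exp(x)$ it exceeds the permitted average regret, and the rule must follow it. In between, the mixed action has to move with the reading, and clock errors turn this movement into regret. An average regret bound $\varphi(t)$ must therefore keep $\int_x^{\exp(x)}\varphi(t)\,dt/t$ away from zero. For $\varphi=1/L$ this integral is identically $1$.

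### 2.2. Proof of Theorem 2.1: The Lower Bound

We first record some properties of $\ell$. Write

$$I(p,q):=\int_p^q\frac{d\eta}{\eta\,\ell(\eta)} .$$

**Lemma 2.2.**

(i) *The function $\ell$ is continuous and non-decreasing, tends to infinity, and is $o(\ln^2t)$. If $t\to\infty$ and $\ln t'\sim\lambda\ln t$ with $\lambda>0$, then $\ell(t')\sim\lambda\ell(t)$.*

(ii) *Let $p,q\to\infty$. If $\beta<1$, assume that $\ln q/\ln p\to\beta/(1-\beta)$. If $\beta=1$, assume that $\ln p/\ln\ln q$ stays between two positive constants. Then $I(p,q)\to1$.*

**Proof.** Both parts are immediate for $\beta<1$, so let $\beta=1$. Continuity, monotonicity and divergence follow from the definition. Induction gives $L(t)\le t$, and hence $L(t)\le\ln t\,(\ln\ln t)^2$ for large $t$.

Away from the break points, the elasticity $\mathcal E(t):=d\ln L/d\ln t$ vanishes for $t<\exp(1)$ and equals $(1+\mathcal E(\ln t))/\ln t$ afterwards. By induction $0\le\mathcal E\le1$, and so $\mathcal E(t)\to0$. Thus $L(x')\sim L(x)$ when $x\to\infty$ and $x'/x\to\lambda$. Taking $x=\ln t$ and $x'=\ln t'$ completes (i).

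For $x\ge1$ we have $L(\exp x)=xL(x)$. Therefore $I(x,\exp x)$ has zero derivative, and it equals $1$ at $x=1$. With $x=\ln q$ we obtain

$$|I(p,q)-1|=|I(p,x)|\le\frac{|\ln\ln x-\ln\ln p|}{L(\ln\min\{p,x\})}\to0.\qquad\blacksquare$$

**Proof of the lower bound.** Fix a rule $f$ and write $R_T$ for $R_T(f)$. Suppose that, for some $c>0$,

$$R_T\le c\,T^\beta/\ell(T)\quad\text{for all large }T.\tag{2.1}$$

Fix $\delta'\in(0,\delta)$ and $K>1$. We will let $\varepsilon\to0$, and all $o(1)$ terms refer to this limit.

Let $n_0$ be the least even integer that is at least $(K/\varepsilon)^{1/\beta}$. Let $n_1$ be the least even integer that is at least $\varepsilon^{-1/(1-\beta)}$ if $\beta<1$, and at least $\exp(1/\varepsilon)$ if $\beta=1$. For small $\varepsilon$ we have $2n_0<n_1$. Also, (2.1) gives

$$\varepsilon R_{2n_0}\to0\qquad\text{and}\qquad \frac{R_{2n_1}}{\varepsilon n_1}\to0.\tag{2.2}$$

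When $\beta=1$, the second limit uses $\varepsilon L(n_1)\ge L(1/\varepsilon)\to\infty$.

*Test sequences.* Let $\zeta$ be uniform on $[0,1]^m$. Given an action $k$ and a number $a\in[0,2]$, put

$$\xi:=\varepsilon(ae_k+\zeta),\qquad \rho:=1-3\varepsilon,\qquad h_t:=\frac{\rho}{\varepsilon(t+1)}.$$

The payoff vector is $\xi$ in every period, except during *probes*. A probe at an even time $t\ge n_0$ consists of

$$v_{t+1}=\xi+\rho e_k,\qquad v_{t+2}=\xi+\rho(\mathbf 1-e_k).$$

All these vectors lie in $[0,1]^m$. In the middle of a probe at $t$ we have $y_{t+1}\equiv\varepsilon((a+h_t)e_k+\zeta)$. At all other positive times the average is $\equiv\xi$.

A probe adds $\rho$ to the total payoff of every action. Hence, for even $T$,

$$\sum_{t\le T}(\max\xi-\sigma_t\cdot\xi)+\rho\sum_{\text{probes at }t<T}\big(\sigma_{t+2}(k)-\sigma_{t+1}(k)\big)=r_T\le R_T.\tag{2.3}$$

Every term of the first sum is non-negative. We shall take expectations in (2.3), with all random choices independent. Readings that are not specified are exact.

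Define

$$G_k(a,s):=E\,f_k\big(\varepsilon(ae_k+\zeta),\theta^{-1}(s)\big),\qquad H_k(a,t):=\frac1{2\delta'}\int_{\theta(t)-\delta'}^{\theta(t)+\delta'}G_k(a,s)\,ds .$$

Shifting $\zeta$ by $he_k$ changes its distribution by at most $|h|$ in total variation. So $G_k$ and $H_k$ are $1$-Lipschitz in $a$. Moreover, $\sum_kH_k(0,t)=1$.

Put $d_t:=\theta(t+2)-\theta(t)$. Then

$$0<d_t\le2t^{-\beta},\qquad 0\le d_t-d_{t+2}\le4\beta t^{-\beta-1}.\tag{2.4}$$

For small $\varepsilon$ and $t\ge n_0$ we have $\delta'+d_t\le\delta$ and $\theta(t)\ge\delta$. This makes all the readings below admissible.

*Step 1: There are an action $k$ and an even $t_0\in[n_0,2n_0)$ with $H_k(2,t_0)\le1/m+1/K+o(1)$.*

For any $k$, choose $a$ uniformly in $[0,2]$ and probe at every even $t\in[n_0,2n_0)$. In the probe at $t$ let $\tau_t=\tau_{t+1}$, with $\theta(\tau_t)$ uniform on $[\theta(t)-\delta',\theta(t)+\delta']$. Its expected contribution to the probe sum in (2.3) is

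$$\begin{aligned}\frac\rho2\int_0^2\big[H_k(a+h_t,t)-H_k(a,t)\big]da&=\frac\rho2\Big[\int_2^{2+h_t}H_k(a,t)\,da-\int_0^{h_t}H_k(a,t)\,da\Big]\\&\ge\frac{\rho h_t}2\big[H_k(2,t)-H_k(0,t)-h_t\big].\end{aligned}$$

Here $h_t\le1/(\varepsilon n_0)\le1/K$. Summing over the probes and averaging over $k$ gives

$$\sum_t\frac{\rho h_t}2\Big[\frac1m\sum_kH_k(2,t)-\frac1m-\frac1K\Big]\le R_{2n_0}.$$

There are $n_0/2$ terms, and $h_t\ge\rho/(2\varepsilon n_0)$, so the weights $\rho h_t/2$ sum to at least $\rho^2/(8\varepsilon)$. One of the brackets is therefore at most $8\varepsilon R_{2n_0}/\rho^2$, which is $o(1)$ by (2.2). This proves the claim. Fix the resulting $k$ and $t_0$.

*Step 2: There is an even $t_1\in[n_1,2n_1)$ with $H_k(2,t_1)\ge1-o(1)$.*

Take $a=2$ and use no probes. The coordinate $\xi_k$ exceeds every other coordinate by at least $\varepsilon$, so $\max\xi-\sigma\cdot\xi\ge\varepsilon(1-\sigma(k))$ for all $\sigma\in\Delta$. For each even $t\in[n_1,2n_1)$, let $\theta(\tau_t)$ be uniform on $[\theta(t)-\delta',\theta(t)+\delta']$. Then (2.3) gives

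$$\varepsilon\sum_t\big(1-H_k(2,t)\big)\le R_{2n_1}.$$

There are $n_1/2$ terms, and the claim follows from (2.2).

*Step 3: The movement between $t_0$ and $t_1$ produces regret.*

Take $a=2$ and probe at every even $t\in[t_0,t_1)$. All sums in this step are over these times. For the probe at $t$, draw $s$ uniformly from $[\theta(t),\theta(t+2)]$ and set

$$\theta(\tau_t)=s-\delta',\qquad\theta(\tau_{t+1})=s+\delta'.$$

Thus the clock is slow just before action $k$ does well, and fast just before it does badly. The expected contribution $g_t$ of this probe satisfies

$$\begin{aligned}\frac{d_tg_t}\rho&\ge\int_{\theta(t)}^{\theta(t+2)}\big[G_k(2,s+\delta')-G_k(2,s-\delta')\big]ds-d_th_t\\&=2\delta'\big[H_k(2,t+2)-H_k(2,t)\big]-d_th_t .\end{aligned}$$

For small $\varepsilon$,

$$\sum_td_th_t\le\sum_t\frac2{\varepsilon t^{1+\beta}}\le\frac1{\beta\varepsilon(n_0-2)^\beta}\le\frac3K .$$

Summing, and using Steps 1 and 2, we obtain

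$$\sum_td_tg_t\ge2\delta'\Big(1-\frac1m-\frac1K\Big)-\frac3K-o(1).\tag{2.5}$$

On the other hand, (2.3) gives $g_{t_0}+g_{t_0+2}+\dots+g_t\le R_{t+2}$ for every probe time $t$. Summation by parts yields

$$\sum_td_tg_t\le\sum_t(d_t-d_{t+2})R_{t+2}+d_{t_1}R_{t_1}.$$

By (2.1) and (2.4), the last term is $o(1)$. Since $I(t,t+2)\ge2/((t+2)\ell(t+2))$, the term with index $t$ is at most $(2\beta c+o(1))I(t,t+2)$, uniformly in $t$. Lemma 2.2(ii) applies to $(t_0,t_1)$, and so

$$\sum_td_tg_t\le(2\beta c+o(1))\,I(t_0,t_1)+o(1)=2\beta c+o(1).\tag{2.6}$$

Compare (2.5) and (2.6). Letting $\varepsilon\to0$, and then $K\to\infty$ and $\delta'\to\delta$, gives $c\ge(1-1/m)\delta/\beta$. ∎

### 2.3. Proof of Theorem 2.1: An Optimal Rule

Let $\pi_\eta(y)\in\Delta$ be the logit response with precision $\eta>0$, whose $k$-th coordinate is proportional to $\exp(\eta y_k)$. We include the proof of a standard estimate.

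**Lemma 2.3.** *If $\sigma_{t+1}=\pi_{\eta_t}(y_t)$ with $0<\eta_0\le\eta_1\le\cdots$, then*

$$r_T\le\sum_{t=0}^{T-1}\Big(\frac{\ln m}{\eta_t}+\frac{\eta_t}{2(t+1)}\Big).$$

**Proof.** The function $P_\eta(y):=\eta^{-1}\ln\sum_k\exp(\eta y_k)$ is at least $\max y$ and is non-increasing in $\eta$. Its gradient is $\pi_\eta$, and its second derivative in a direction $w$ is at most $\eta\|w\|_\infty^2$. Also, $P_\eta(y)-\pi_\eta(y)\cdot y$ is the entropy of $\pi_\eta(y)$ divided by $\eta$. Since $y_{t+1}-y_t=(v_{t+1}-y_t)/(t+1)$, Taylor's formula gives

$$(t+1)P_{\eta_{t+1}}(y_{t+1})-tP_{\eta_t}(y_t)\le\sigma_{t+1}\cdot v_{t+1}+\frac{\ln m}{\eta_t}+\frac{\eta_t}{2(t+1)} .$$

Sum over $t$. ∎

**Proof of the upper bound.** Put

$$p(\tau):=\tau^{1-\beta}\ln^2\tau,\qquad q(\tau):=\tau^\beta/\ln^2\tau .$$

Choose $\tau^*$ so that, for $\tau\ge\tau^*$, both functions increase and $3\le p(\tau)<q(\tau)$. For such $\tau$ define

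$$f^*(y,\tau):=\frac1{I(p(\tau),q(\tau))}\int_{p(\tau)}^{q(\tau)}\pi_\eta(y)\,\frac{d\eta}{\eta\,\ell(\eta)} .$$

Smaller readings are replaced by $\tau^*$. This mapping satisfies (I).

*Step 1: The exact clock.* Write $J_-(\tau):=I(3,p(\tau))$ and $J_+(\tau):=I(3,q(\tau))$. For $\lambda\in[0,1]$ define $\eta(\tau,\lambda)$ by

$$I(3,\eta(\tau,\lambda))=(1-\lambda)J_-(\tau)+\lambda J_+(\tau).$$

This precision is non-decreasing in $\tau$ and lies in $[p(\tau),q(\tau)]$. Moreover, $f^*(y,\tau)=\int_0^1\pi_{\eta(\tau,\lambda)}(y)\,d\lambda$. Total regret is affine in the mixed actions. So Lemma 2.3 shows that, with an exact clock,

$$r_T=O\Big(\sum_{2\le t\le T}\frac{t^{\beta-1}}{\ln^2t}\Big)=O\Big(\frac{T^\beta}{\ln^2T}\Big)=o\Big(\frac{T^\beta}{\ell(T)}\Big).\tag{2.7}$$

*Step 2: Sensitivity to the reading.* By Lemma 2.2(ii), $J_+-J_-\to1$. By Lemma 2.2(i),

$$\tau J_-'(\tau)=\frac{1-\beta+2/\ln\tau}{\ell(p(\tau))}\sim\frac1{\ell(\tau)},\qquad\tau J_+'(\tau)=\frac{\beta-2/\ln\tau}{\ell(q(\tau))}\sim\frac1{\ell(\tau)} .$$

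When $\beta=1$, the first relation uses $L(\ln^2\tau)\sim2L(\ln\tau)$. Differentiation now gives, uniformly in $y$,

$$\frac{\partial f^*}{\partial\tau}=\frac{J_+'\,(\pi_q-f^*)-J_-'\,(\pi_p-f^*)}{J_+-J_-}=\frac{\pi_q-\pi_p+o(1)}{\tau\,\ell(\tau)} .$$

Write $\|x\|_{TV}:=\frac12\sum_k|x_k|$. Both $\pi_p(y)$ and $\pi_q(y)$ give probability at least $1/m$ to any given maximal coordinate of $y$. Hence $\|\pi_q-\pi_p\|_{TV}\le1-1/m$. It follows that

$$\|f^*(y,\tau)-f^*(y,t)\|_{TV}\le\Big(1-\frac1m+o(1)\Big)\frac{|\ln(\tau/t)|}{\ell(t)}\tag{2.8}$$

as $t\to\infty$, uniformly in $y$ and for bounded $|\ln(\tau/t)|$.

*Step 3: The inexact clock.* Admissible readings satisfy $|\ln(\tau_t/t)|\le(\delta+o(1))t^{\beta-1}$. Changing a mixed action changes that period's expected payoff by at most the total variation distance. By (2.7) and (2.8),

$$\begin{aligned}R_T(f^*)&\le o\Big(\frac{T^\beta}{\ell(T)}\Big)+\Big(1-\frac1m+o(1)\Big)\delta\sum_{2\le t<T}\frac{t^{\beta-1}}{\ell(t)}\\&=\Big(1-\frac1m+o(1)\Big)\frac{\delta\,T^\beta}{\beta\,\ell(T)} .\end{aligned}$$

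This completes the proof of Theorem 2.1. ∎

## 3. Stationary Strategies

### 3.1. Exact Consistency

Fix a finite game, with action sets $S^i$ for the player and $S^{-i}$ for her opponents, and let $u$ be her payoff function. Let $z_t\in\Delta(S^{-i})$ be the empirical distribution of the opponents' play. Call a strategy *belief-based* if $\sigma_{t+1}=f(z_t)$ for all $t\ge1$, for some mapping $f$. Every stationary regret-based strategy satisfying (I) is of this form. An action is *dominant* if it is a best reply to every element of $S^{-i}$.

Here $f$ is arbitrary, and it may be tailored to the game. In particular, it may try to recover the date from the denominators of $z_t$.

**Theorem 3.1.** *In a finite game, the player has a Hannan-consistent belief-based strategy if and only if she has a dominant action.*

**Proof.** Playing a dominant action forever is consistent. Conversely, suppose that $f$ is consistent and that no action is dominant. We may merge actions whose payoffs are identical. Let $N_t:=tz_t$ be the vector of counts, and extend $u$ bilinearly.

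*Step 1: If $z$ is rational, has full support, and has a unique best reply $k$, then $f(z)$ is the pure action $k$.*

Choose $\alpha>0$ so that every point of the affine hull of $\Delta(S^{-i})$ within Euclidean distance $\alpha$ of $z$ is a full-support distribution with unique best reply $k$. Put $X_t:=N_t-tz$. In period $t+1$ let the opponents play $z-\alpha X_t/\|X_t\|_2$, or $z$ if $X_t=0$.

Then $X_t$ is a Markov chain, starting at $0$, on a subset of a lattice. It is irreducible, because any vector of counts can be completed to a multiple of $z$. Also,

$$E\big[\|X_{t+1}\|_2^2-\|X_t\|_2^2\mid X_t\big]\le2-2\alpha\|X_t\|_2 .$$

Thus a non-negative function has drift at most $-1$ outside a finite set, and finite drift on that set. By the criterion of Foster [1953], the chain is positive recurrent. So $z_t=z$ with positive limiting frequency, almost surely.

In every period the conditional expected increment of $tD_t(k)$ is non-negative, since $k$ is a best reply to the opponents' mixed action. When $z_t=z$, it equals $u(k,z)-u(f(z),z)$. If this number were positive, the strong law for martingale differences would give $\liminf D_t(k)>0$ almost surely. The claim follows.

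*Step 2: A strategy with this property has linear total regret.*

Let $U$ be the set of actions that are not weakly dominated by another pure action. It has at least two elements, and it contains all best replies to full-support distributions. Define

$$Q(N):=\max\Big\{\tfrac23u(k,N)+\tfrac13u(k',N):\ k,k'\in U,\ k\ne k'\Big\}.$$

We claim that there is $c>0$ with the following property. For every strictly positive integer vector $N$, with frequencies $z$, some $j\in S^{-i}$ satisfies

$$Q(N+e_j)-Q(N)\ge u(f(z),j)+c.\tag{3.1}$$

Let $k$ and $k'$ be a best and a second-best action in $U$ against $N$.

If $k$ is the unique best reply, then $f(z)=k$ by Step 1. Since $k'\in U$, there is $j$ with $u(k',j)>u(k,j)$. The left side of (3.1) is then at least

$$u(k,j)+\tfrac13\big(u(k',j)-u(k,j)\big).$$

If $k$ and $k'$ are both best replies, both orders of the pair attain $Q(N)$. So, for every $j$, the left side of (3.1) is at least

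$$\tfrac12\big(u(k,j)+u(k',j)\big)+\tfrac16\big|u(k,j)-u(k',j)\big| .$$

For each pair that can occur in this way, fix once and for all a full-support distribution $z^{kk'}$ to which both actions are best replies. Averaging over $j$ with these weights shows that some $j$ satisfies (3.1) with the positive constant $\frac16\sum_jz^{kk'}_j|u(k,j)-u(k',j)|$.

Only finitely many constants have arisen, so the claim holds. Let the opponents play each of their actions once, and from then on choose $j$ as in (3.1). Since $Q(N)\le\max_ku(k,N)$, the total regret is at least $cT-O(1)$. The strong law gives $\liminf\max D_T\ge c$ almost surely, a contradiction. ∎

### 3.2. A Known Horizon

We return to the model of Section 2. A rule is *stationary* if it ignores $\tau$. Let

$$V_T:=\inf\{R_T(f):f\text{ is a stationary rule}\}.$$

Thus the rule may be chosen with the horizon $T$ in mind.

A *smoothing with gap $g$* is a convex function $\Phi:\mathbb R^m\to\mathbb R$ such that, for all $x$ and $w$:

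**(S1)** $0\le\Phi(x)-\max x\le g$.

**(S2)** $\Phi(x+w)+\Phi(x-w)-2\Phi(x)\le\|w\|_\infty^2$.

By (S2), the function $\lambda\mapsto\Phi(x+\lambda w)-\lambda^2\|w\|_\infty^2/2$ is concave. Together with convexity, this shows that $\Phi$ is differentiable and that

$$\Phi(x+w)\le\Phi(x)+\nabla\Phi(x)\cdot w+\tfrac12\|w\|_\infty^2.\tag{3.2}$$

By (S1), its gradients lie in $\Delta$, and so $\Phi(x+\lambda\mathbf 1)=\Phi(x)+\lambda$. The rule $y\mapsto\nabla\Phi(y/\varepsilon)$ maximizes $\sigma\cdot y-\varepsilon\Phi^*(\sigma)$, where $\Phi^*$ is the convex conjugate. It is therefore a smooth fictitious play, although we do not require the perturbation to be steep at the boundary of $\Delta$.

Let $\gamma_m$ be the infimum of the possible gaps. This constant is studied by Samakhoana and Grimmer [2025], who denote it by $\delta^\star_{\rm over}(m)$. They show that $\gamma_2=1/2$, that $\gamma_3=8/9$, and that $\gamma_m$ is of order $\ln m$.

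**Theorem 3.2.** *For every $m\ge2$,*

$$\lim_{T\to\infty}\frac{V_T}{\sqrt{T\ln T}}=\frac{\sqrt{\gamma_m}}2 .$$

For two actions this gives $V_T\sim\sqrt{(T\ln T)/8}$. By comparison, regret-matching has expected total regret $O(\sqrt T)$, and it needs neither a clock nor the horizon.

**Proof.** *Step 1: The upper bound.* Let $\Phi$ have gap $g$, and use $f(y)=\nabla\Phi(y/\varepsilon)$. Put $Y_t:=ty_t$ and $\Psi_t(Y):=\varepsilon t\,\Phi(Y/(\varepsilon t))$, so that $\sigma_{t+1}=\nabla\Psi_t(Y_t)$. With $x=Y/(\varepsilon t)$, convexity gives

$$\partial_t\Psi_t(Y)=\varepsilon\big(\Phi(x)-x\cdot\nabla\Phi(x)\big)\le\varepsilon\Phi(0)\le\varepsilon g .$$

Applying (3.2) in the direction $v_{t+1}-\frac12\mathbf 1$, we obtain

$$\Psi_{t+1}(Y_{t+1})-\Psi_t(Y_t)\le\sigma_{t+1}\cdot v_{t+1}+\frac1{8\varepsilon t}+\varepsilon g .$$

Sum from $n:=\lceil\sqrt T\rceil$ to $T-1$. Since $\Psi_n(Y_n)\le n+\varepsilon gn$ and $\Psi_T(Y_T)\ge\max Y_T$,

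$$r_T\le n+\varepsilon gT+\frac{\ln T+2}{16\varepsilon} .$$

The choice $\varepsilon=\frac14\sqrt{\ln T/(gT)}$ gives $r_T\le(\frac12\sqrt g+o(1))\sqrt{T\ln T}$. Now let $g$ decrease to $\gamma_m$.

*Step 2: A limit of good rules.* Suppose that $R_T(f_T)\le c\sqrt{T\ln T}$ for stationary rules $f_T$, along a sequence $T\to\infty$. Put $\varepsilon:=\sqrt{\ln T/T}$, so that this bound equals $c\varepsilon T$.

Fix $\alpha>0$, and let $\zeta$ have a smooth density supported in $[-\alpha,\alpha]^m$. The mappings

$$F_T(x):=E\,f_T\big(\varepsilon(x+\zeta)\big)$$

have derivatives of each order bounded uniformly in $T$. Along a subsequence they converge, locally uniformly and with their derivatives, to a smooth mapping $F$.

Consider deterministic paths $x_0=x_1,x_2,\dots,x_T$ in a fixed bounded set, with

$$(t+1)\varepsilon\|x_{t+1}-x_t\|_\infty\le\kappa$$

for a fixed $\kappa<1/2$. For large $T$ the vectors

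$$v_{t+1}:=\tfrac12\mathbf 1+\varepsilon(x_t+\zeta)+(t+1)\varepsilon(x_{t+1}-x_t)$$

lie in $[0,1]^m$. They give $y_t=\frac12\mathbf 1+\varepsilon(x_t+\zeta)$ for $t\ge1$. Take the expectation of $r_T/(\varepsilon T)$, and use $\sigma_{t+1}\cdot(x_t+\zeta)\le\max x_t+\alpha$. This gives

$$c+2\alpha\ge\max x_T-\frac1T\sum_{t<T}\max x_t-\sum_{t<T}\frac{t+1}T\,F_T(x_t)\cdot(x_{t+1}-x_t).\tag{3.3}$$

Such a path can traverse any fixed polygonal line in $O(\varepsilon T)=o(T)$ periods, with steps of size at most $1/(4\varepsilon T)$. A traversal completed by time $o(T)$ contributes $o(1)$ to the last sum. A traversal that ends at time $T$ contributes $\int F\cdot dx+o(1)$.

*Step 3: The limit has a potential.* Let the path rest at a vertex of a closed polygon, and go around it $n$ times at the end. Then (3.3) gives $c+2\alpha\ge-n\oint F\cdot dx$. This holds for every $n$ and for both orientations, so the integral vanishes. Hence $F=\nabla\Phi$ for a smooth function $\Phi$.

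*Step 4: Its gap and curvature.* Fix points $x,x',x''$ and a vector $w$ with $\|w\|_\infty<1/2$. Up to time $T_1:=\lfloor T/\ln T\rfloor$ let $x_t=x$, except that $x_t=x+w/(\varepsilon t)$ at odd times $t\in(\sqrt T,T_1)$. Then move to $x'$ and rest there. At the end, move to $x''$.

The displacements $w/(\varepsilon t)$ tend to zero uniformly. The two steps adjacent to such an odd time contribute to the last sum in (3.3) the amount

$$\frac1{\varepsilon T}\Big[F_T(x)-\frac{t+1}t\,F_T\Big(x+\frac w{\varepsilon t}\Big)\Big]\cdot w=-\frac{w\cdot\nabla^2\Phi(x)w+o(1)}{t\ln T},$$

uniformly in $t$. The sum of $1/t$ over these odd times is $(\frac14+o(1))\ln T$. Therefore

$$c+2\alpha\ge\big[\Phi(x')-\max x'\big]-\big[\Phi(x'')-\max x''\big]+\tfrac14\,w\cdot\nabla^2\Phi(x)w .$$

Put

$$A:=\sup(\Phi-\max)-\inf(\Phi-\max),\qquad B:=\sup_{x,\ \|w\|_\infty\le1}w\cdot\nabla^2\Phi(x)w .$$

Both numbers are non-negative. Taking suprema above shows that they are finite and that

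$$c+2\alpha\ge A+B/16\ge\tfrac12\sqrt{AB}.\tag{3.4}$$

*Step 5: Convexification.* Add a constant to $\Phi$ so that $0\le\Phi-\max\le A$. Its convex envelope $\widehat\Phi$ satisfies the same bounds. For any convex combination $x=\sum_j\lambda_jx^j$,

$$\begin{aligned}\widehat\Phi(x+w)+\widehat\Phi(x-w)&\le\sum_j\lambda_j\big[\Phi(x^j+w)+\Phi(x^j-w)\big]\\&\le2\sum_j\lambda_j\Phi(x^j)+B\|w\|_\infty^2 .\end{aligned}$$

Take the infimum over these combinations. It follows that, for every $B'>B$, the function $B'\widehat\Phi(\cdot/B')$ is a smoothing with gap $AB'$. Hence $AB\ge\gamma_m$. Since $\alpha$ was arbitrary, (3.4) gives $c\ge\frac12\sqrt{\gamma_m}$. ∎

## 4. Discussion and Extensions

1. *Nearly stationary strategies*

Theorem 2.1 also constrains a player whose clock is exact. For a rule $f$, let $R_T^0(f)$ be its worst-case total regret with exact readings. Measure its departure from stationarity by

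$$\omega_t(f):=\sup\big\{\|f(y,\tau)-f(y,t)\|_{TV}:\ y\in\mathbb R^m,\ \max\{1,t/2\}\le\tau\le2t\big\}.$$

**Corollary 4.1.** *Every rule satisfies*

$$\limsup_{T\to\infty}\,L(T)\frac{R^0_T(f)}T+\limsup_{t\to\infty}\,L(t)\,\omega_t(f)\ \ge\ \Big(1-\frac1m\Big)\ln2,$$

*and equality holds for the rule $f^*$ with $\beta=1$.*

**Proof.** For $\beta=1$ and $\delta=\ln2$ we have $R_T(f)\le R_T^0(f)+\sum_{1\le t<T}\omega_t(f)$. Also, $\sum_{1\le t<T}1/L(t)\sim T/L(T)$. The inequality thus follows from Theorem 2.1. Equality for $f^*$ follows from (2.7) and (2.8). ∎

So the average regret and the departure from stationarity can both be $O(1/L(t))$, but they cannot both be $o(1/L(t))$.

2. *More accurate clocks*

Errors $|\tau_t-t|=O(\sqrt t)$ do not affect the optimal order $\sqrt T$. Indeed, the rule $\pi_{\sqrt\tau}(y)$ has total regret $O(\sqrt T)$ with exact readings, by Lemma 2.3. The derivative of its $k$-th coordinate $\pi_k$ with respect to $\ln\eta$ is $\pi_k(\ln\pi_k+\mathcal H)$, where $\mathcal H\le\ln m$ is the entropy of $\pi_\eta(y)$. Hence $\|\partial\pi_\eta/\partial\ln\eta\|_{TV}\le\ln m$, and the errors cost only $\sum_{t\le T}O(t^{-1/2})=O(\sqrt T)$. Thus $\beta=1/2$ is the threshold beyond which the clock determines the rate.

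3. *Variable game*

The worst case in $R_T(f)$ may change with $T$. In the variable-game setting of Hart and Mas-Colell [2001, Section 5], a single sequence suffices.

Fix a rule and a positive $c<(1-1/m)\delta/\beta$. The proof in Subsection 2.2 applies (2.1) only to test sequences. So for every small $\varepsilon$, some realization of a test sequence has $r_T>cT^\beta/\ell(T)$ at some $T\ge n_0$.

Any given history of length $n$ can be joined to this sequence when $\varepsilon$ is small enough. Append the $n$ vectors $\mathbf 1-v_t$, and then $2n$ copies of $2\xi$. Now $y_{4n}\equiv\xi$, and we may continue with the test sequence and its readings. The total regret changes by $O(n)$, which is negligible as $\varepsilon\to0$.

Repeat this construction with $c$ increasing to $(1-1/m)\delta/\beta$. The result is one deterministic sequence of payoffs and admissible readings on which

$$\limsup_{T\to\infty}\ \ell(T)\,r_T/T^\beta\ge(1-1/m)\delta/\beta .$$

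4. *Known game*

Theorem 3.1 applies to each finite game separately. Theorems 2.1 and 3.2 concern rules that must work for all payoffs in $[0,1]$. A rule designed for one game can also extract information about the date from the denominators of $z_t$. We have not determined the optimal rates in that setting.
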